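# On the Limits of Entangled Measurements with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learners that receive copies of an unknown pure state one at a time, process each copy jointly with their memory in any way, and output one bit. The only restriction is that $S$ qubits in total, classical bits included, are carried from one copy to the next. We prove the following unconditional results.

**Designs.** Let $t\ge16$ be even, and take any $t$-design on $n$ qubits with error at most $2^{-(n+1)t}$. A learner with $tn/24$ qubits cannot distinguish it from the Haar measure, or predict any Boolean property of the state, even from $2^{n/2}$ copies. The memory bound is optimal up to a constant factor.

**Function classes.** An analogous theorem holds for quantum examples of functions with bounded independence. For uniformly random polynomials of fixed degree $D\ge3$ over $\mathbb F_2$, learning even one bit requires $\Omega(n^{D-1})$ qubits of memory or $2^{\Omega(n)}$ quantum examples. With $O(n^D)$ qubits, polynomially many examples suffice.

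**Further applications.** We obtain pseudorandom states against bounded memory with key length optimal up to a constant factor, pseudorandomness of sufficiently deep random circuits against bounded memory, and a memory lower bound for the decision version of shadow tomography.

## 1 Introduction

Arunachalam, Havlíček and Schatzki [AHS23] compared three ways of using copies of a quantum state: entangled measurements, separable measurements, and the quantum statistical queries ($\mathsf{QSQ}$) of [AGY20]. They showed that quadratic functions and approximate $2$-designs are exponentially hard to learn with statistical queries. Their proofs bound the *variance* of every single-copy observable over the class.

Such a bound leaves open what a quantum computer can do. A device that holds two copies can run a swap test. A larger device can keep reference copies indefinitely, compare them with new ones, and use the incoming stream to reflect about the unknown state. With unlimited memory, any class of $2^{\mathrm{poly}(n)}$ pure states is learnable to constant accuracy from polynomially many copies. This suggests two questions.

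> **1.** *Does a variance bound survive when the observable is replaced by an entire quantum algorithm with bounded memory?*
>
> **2.** *Is there a natural function class about which such an algorithm learns nothing, even from exponentially many quantum examples?*

### 1.1 Main results

We answer both questions positively. An *$(S,T)$-learner* reads $T$ copies in sequence, keeps $S$ qubits between copies, and outputs a bit. Its computation is otherwise unrestricted. Its *deviation* on an ensemble is the root-mean-square difference between its acceptance probability on a member of the ensemble and its average acceptance probability on a completely random input. Small deviation rules out both testing the ensemble and learning any bit about its members.

**Designs.** By definition, a $t$-design imitates a Haar random state for $t$ copies. Against bounded memory, it does so for exponentially many copies.

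**Result 1.** *Let $t\ge16$ be even, and let $\nu$ be a $t$-design on $n$ qubits with error at most $2^{-(n+1)t}$. Every $(S,T)$-learner with $S\le tn/24$ and $T\le2^{n/2}$ has deviation at most $4\cdot2^{-n/4}$ on $\nu$.*

Theorem 7 gives a tradeoff for all $S$ and $T$. For $t\le2^{n/2}/5$, some exact $t$-designs can be recognized with $2tn+1$ qubits and $5t$ copies. So a constant factor in memory separates $O(t)$ copies from $2^{n/2}$.

**Function classes.** We next consider the quantum examples $2^{-n/2}\sum_x|x,f(x)\rangle$, and compare with a uniformly random $f:\{0,1\}^n\to\{0,1\}$.

**Result 2.** *Let $k\ge12$, and draw $f$ from a $2k$-wise independent family. Every $(S,T)$-learner with $S\le kn/20$ and $T\le2^{n/3}$ has deviation $O(2^{-n/6})$.*

Some explicit families of this kind have $2kn$-bit descriptions, and $2kn+1$ qubits suffice to identify their members. For these families, learning one bit takes as much memory as learning everything, up to a constant factor.

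**Polynomials.** Polynomials of constant degree have only constant independence. They nevertheless satisfy a much stronger bound than their independence suggests.

**Result 3.** *For every fixed $D\ge3$ there is $c>0$ such that the following holds for large $n$. If $f$ is a uniformly random polynomial of degree at most $D$ over $\mathbb F_2$, every $(S,T)$-learner with $S\le cn^{D-1}$ and $T\le2^{cn}$ has deviation at most $2^{-cn}$.*

For example, learning one coefficient of a cubic polynomial from quantum examples takes quadratic memory or exponentially many examples. Result 3 is a factor $n$ below the upper bound $O(n^D)$, and it does not cover the quadratic class of [AHS23].

**Earlier work.** For *classical* examples, memory-sample tradeoffs begin with Raz's theorem on parities [Raz16], which was extended to polynomials in [GRT18, BOY18]. Liu, Raz and Zhan [LRZ23] allowed a linear amount of quantum memory, and a recent preprint proves the quadratic bound for parities against fully quantum memory [Par26]. These bounds do not transfer to quantum examples, from which Fourier sampling learns a parity with $O(1)$ copies.

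For *quantum* data, the bounds of [CCHL21, CGY24, AS26] concern at most $n$ qubits of quantum memory and leave classical memory free. Width hierarchies above $n$ qubits are known for estimating certain nonlinear quantities of general pure states [Hier26]. Our model charges for classical memory too. This is necessary, because separable measurements with free classical memory learn our function classes from polynomially many examples [AHS23].

Designs were known to imply hardness for statistical queries [AHS23] and for low-degree tests [CGHQ25]. To our knowledge, they were not known to fool general bounded-memory algorithms that use more than $t$ copies.

### 1.2 Further applications

*Pseudorandom states.* Pseudorandom states [JLS18] normally need a cryptographic assumption. In the spirit of bounded-storage cryptography [Mau92], we get unconditional security against $S$ qubits and $2^{n/3}$ copies from a key of $O(S)$ bits, for $n\le S\le2^{n/3}$.

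*Random circuits.* For $n\le S\le\mathrm{poly}(n)$, the output of a random brickwork circuit of depth $S\,\mathrm{polylog}(n)$ looks Haar random to every $(S,2^{n/2})$-learner.

*Shadow tomography.* For $32n\le\log M\le2^{n/2}$, deciding whether one of $M$ known projectors accepts a state can require $\Omega(\log M)$ qubits of memory or $2^{n/2}$ copies.

### 1.3 Proof overview

For classical data, one usually replaces the examples one at a time by independent random ones. That fails for pure states, since a swap test notices the replacement. We instead compare the ensemble with another ensemble of *identical* copies.

**Transferring a local error.** The memory after $i$ copies is a matrix-valued polynomial $\rho_i(\psi)$. Its degree is far too high for a design to control. We proceed in three steps.

1. Under the Haar measure, the weight of any $T$-copy observable at harmonic degree $j$ is at most $(T/2^n)^j$. The memory has only $4^S$ coordinates, so $\rho_i$ is extremely close to its projection $p_i$ onto degree $O(1+S/n)$.
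2. Hence the polynomials $p_i$ almost obey the learner's update rule. The error in a single update is a polynomial of *low* degree, so it is also small on a design.
3. Channels contract the trace norm for every input state. The errors therefore only add up, and $\rho_T\approx p_T$ on the design.

Bounded independence is commonly analyzed through low-degree approximations [Bra10], and Forbes and Kelley [FK18] offset the width of a branching program against the decay of Fourier coefficients. Step 2 is what lets us avoid both sandwiching polynomials and added noise.

**Polynomials over $\mathbb F_2$.** The same argument applies if, for some $\gamma>0$, at most $2^{(1/2-\gamma)nk}$ sets of $k$ points share any given list of moments of degree at most $D$. This is a list-size bound for high-rate Reed–Muller codes. The exponent $1/2$ is easy to prove but is not enough. We beat it for $k\le c\,n^{D-2}$ using two encodings of such a set. If both encodings are long, the space of polynomials on a projection of the set barely grows between degrees $D-2$ and $D-1$. A Plünnecke-type inequality rules this out.

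### 1.4 Open questions

$(i)$ Does learning one bit of a quadratic function require $\Omega(n^2)$ qubits or $2^{\Omega(n)}$ examples? Our counting bound is false for $D=2$. Unions of four pairs $\{x_i,x_i+y\}$ with $\sum_ix_i=0$ give $\Omega(2^{4n})$ eight-point sets with vanishing quadratic moments. $(ii)$ Is $n^D$ the correct bound in Result 3? $(iii)$ How far can the accuracy required of the design be relaxed?

**Organization.** Section 2 defines the model and Section 3 proves the transfer theorem. Section 4 treats designs and Section 5 treats function classes. Section 6 proves the counting bound and Result 3. Section 7 gives the applications.

## 2 Preliminaries

### 2.1 Notation

Let $N=2^n$, and take logarithms in base $2$. We write $\psi=|\psi\rangle\langle\psi|$. An *observable* is a Hermitian operator of norm at most $1$. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. For a distribution $\mu$, put $\|g\|_\mu=(\mathbb E_\mu|g|^2)^{1/2}$.

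A distribution $\nu$ on $n$-qubit pure states is a *$t$-design with error $\varepsilon$* if
$$\|\mathbb E_\nu\psi^{\otimes t}-\mathbb E_{\rm Haar}\psi^{\otimes t}\|_1\le\varepsilon .$$

For $Z\subseteq\{0,1\}^n$, let $\chi_Z(f)=(-1)^{\sum_{x\in Z}f(x)}$. Every function of the truth table of $f$ has an expansion $g=\sum_Z\widehat g(Z)\chi_Z$. We call $|Z|$ the *level*, to distinguish it from the degree of $f$.

For $x\in\mathbb F_2^m$, let $\varphi_e(x)$ be the vector of values at $x$ of all multilinear monomials of degree at most $e$. For a set of points $U$, let $h_e(U)$ be the rank of $\{\varphi_e(x):x\in U\}$ over $\mathbb F_2$. Equivalently, $h_e(U)$ is the dimension of the space of functions on $U$ of degree at most $e$.

### 2.2 Useful theorems

**Fact 1** (spherical harmonics, [Rud80, Chapter 12]). *Let $\mathcal P_j$ be the space of functions $\psi\mapsto\mathrm{tr}(O\psi^{\otimes j})$, where $O$ ranges over all operators. Then $\mathcal P_j=\mathcal H_0\oplus\dots\oplus\mathcal H_j$, orthogonally under the Haar measure. The $\mathcal H_i$ are inequivalent irreducible representations of $U(N)$, and $\mathcal H_i$ contains $(\psi_1\overline{\psi_2})^i$, where $\psi_1,\psi_2$ are the first two amplitudes.*

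**Fact 2** ([KS05, BHL12]). *If $U\subseteq\mathbb F_2^m$ has at least $2^a$ points for an integer $a$, then $h_e(U)\ge\sum_{i\le e}\binom ai$.*

**Fact 3** (matroid union, see [Oxl11]). *Given $k$ vectors, let $r(Y)$ be the rank of those indexed by $Y\subseteq[k]$. The largest size of a union of two linearly independent index sets is $\min_Y\big(k-|Y|+2r(Y)\big)$.*

### 2.3 Learning model

An *$(S,T)$-learner* consists of an $S$-qubit state $\rho_0$, channels $\Phi_1,\dots,\Phi_T$ with $S$-qubit outputs, and an operator $0\preceq E\preceq I$. On input $\psi$, its memory states and acceptance probability are
$$\rho_i(\psi)=\Phi_i\big(\rho_{i-1}(\psi)\otimes\psi\big),\qquad a(\psi)=\mathrm{tr}\big(E\rho_T(\psi)\big).$$
The channels may depend on the ensemble and may use unlimited time and scratch space. Our bounds also allow an unlimited read-only random string, by averaging over it.

The *reference distribution* $\mu$ is the Haar measure for ensembles of states, and the uniform distribution on all Boolean functions for function classes. Put $\bar a=\mathbb E_\mu a$. The *deviation* on $\nu$ is
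$$\mathsf{dev}(\nu)=\|a-\bar a\|_\nu .$$
It bounds the distinguishing advantage $|\mathbb E_\nu a-\bar a|$. It also bounds learning. For any predicate $b$ of the input, the output equals $b$ with probability
$$\bar a\Pr[b=1]+(1-\bar a)\Pr[b=0]+\mathbb E_\nu[(2b-1)(a-\bar a)]\le\max_{z\in\{0,1\}}\Pr[b=z]+\mathsf{dev}(\nu).$$

## 3 Transferring hardness between ensembles

Let the input state $\psi$ be indexed by a parameter, either the state itself or a Boolean function. Let $\mathcal P\subseteq\mathcal Q$ be finite-dimensional spaces of continuous functions of the parameter, closed under complex conjugation. Assume that $1\in\mathcal P$, and that multiplying a function in $\mathcal P$ by a matrix entry of $\psi$ gives a function in $\mathcal Q$.

Let $\Pi$ be the orthogonal projection onto $\mathcal P$ in $L^2(\mu)$. Both reference distributions have full support, so $\Pi g$ is defined at every parameter.

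**Theorem 4.** *Suppose that*

1. *$\|g-\Pi g\|_\mu\le\varepsilon$ whenever $g=\mathrm{tr}(O\psi^{\otimes m})$ for an observable $O$ and $m\le T$;*
2. *$\|g\|_\nu\le K\|g\|_\mu$ for every $g\in\mathcal Q$.*

*Then every $(S,T)$-learner satisfies $\|a-\Pi a\|_\nu\le2T\,2^{3S/2}K\varepsilon$.*

*Proof.* For a Hermitian operator $X$ on $S$ qubits, define
$$[X]^2=2^S\|X\|_F^2=\sum_P\mathrm{tr}(PX)^2,$$
where $P$ ranges over the $4^S$ Pauli strings. This is a norm, and
$$\|X\|_1\le[X]\le2^{S/2}\|X\|_1.\tag{1}$$

Apply $\Pi$ entrywise, and put $p_i=\Pi\rho_i$ and $r_i=\rho_i-p_i$. These matrices are Hermitian, and $r_0=0$. The state $\rho_i$ is the output of a fixed channel on $\psi^{\otimes i}$. Hence assumption 1 applies to each function $\mathrm{tr}(P\rho_i)$. Summing over $P$ gives
$$\big\|[r_i]\big\|_\mu\le2^S\varepsilon.\tag{2}$$

Define the error of the $i$th update by
$$\Delta_i=p_i-\Phi_i(p_{i-1}\otimes\psi)=\Phi_i(r_{i-1}\otimes\psi)-r_i.\tag{3}$$
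Channels contract the trace norm. So the second expression in (3), together with (1) and (2), gives
$$\big\|[\Delta_i]\big\|_\mu\le2^{S/2}\cdot2^S\varepsilon+2^S\varepsilon\le2\cdot2^{3S/2}\varepsilon .$$
The first expression in (3) shows that every $\mathrm{tr}(P\Delta_i)$ lies in $\mathcal Q$. Applying assumption 2 to each of these functions gives
$$\big\|[\Delta_i]\big\|_\nu\le2\cdot2^{3S/2}K\varepsilon .$$

Finally, (3) implies $\|r_i\|_1\le\|r_{i-1}\|_1+\|\Delta_i\|_1$ at every parameter. Therefore
$$|a-\Pi a|=|\mathrm{tr}(Er_T)|\le\sum_{i=1}^T[\Delta_i]$$
pointwise. Take the $L^2(\nu)$ norm. ∎

## 4 Hardness of learning designs

In this section $\mu$ is the Haar measure and $\theta=T/(T+N)$.

### 4.1 Observables on Haar random states

The next lemma is the standard computation of the spectrum of the Berezin transform.

**Lemma 5.** *Let $g=\mathrm{tr}(O\psi^{\otimes m})$, where $O$ is an observable and $m\le T$. For $j\ge1$, the component of $g$ orthogonal to $\mathcal P_{j-1}$ has $L^2(\mu)$ norm at most $\theta^{j/2}$.*

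*Proof.* Let $d_m=\binom{N+m-1}m$ be the dimension of the symmetric subspace. Give the operators on this subspace the inner product $\mathrm{tr}(O^\dagger O')/d_m$, and define $L(O)=\mathrm{tr}(O\psi^{\otimes m})\in L^2(\mu)$. Then
$$(LL^*q)(\psi)=d_m\,\mathbb E_{\phi\sim\mu}|\langle\psi|\phi\rangle|^{2m}q(\phi).$$
This operator commutes with $U(N)$, so by Fact 1 it acts on $\mathcal H_j$ as a scalar $\lambda_j$.

To find $\lambda_j$ for $j\le m$, let $z$ be a standard complex Gaussian vector. Wick's formula gives
$$\mathbb E\big[|\langle\psi|z\rangle|^{2m}(z_1\overline{z_2})^j\big]=\frac{(m!)^2}{(m-j)!}(\psi_1\overline{\psi_2})^j,$$
because no $z_1$ can pair with a $\overline{z_2}$. Divide by $\mathbb E\|z\|^{2(m+j)}=N(N+1)\cdots(N+m+j-1)$ and multiply by $d_m$. This gives
$$\lambda_j=\prod_{i=0}^{j-1}\frac{m-i}{N+m+i}\le\theta^j.\tag{4}$$
For $j>m$ we have $\lambda_j=0$. The compression of an observable to the symmetric subspace has norm at most $1$ in our inner product, and the lemma follows. ∎

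**Lemma 6.** *Let $t$ be even and let $\nu$ be a $t$-design with error $(2N)^{-t}$. Every $g\in\mathcal P_{t/2}$ satisfies*
$$\|g\|_\nu\le\sqrt2\,\|g\|_\mu,\qquad|\mathbb E_\nu g-\mathbb E_\mu g|\le(2N)^{-t/2}\|g\|_\mu .$$

*Proof.* Take $m=t/2$ in the preceding proof, and write $g=L(O)$ with $O\perp\ker L$. The smallest nonzero eigenvalue in (4) is $\lambda_m$. Hence
$$\|g\|_\mu^2\ge\frac{\lambda_m}{d_m}\|O\|_F^2=\frac{(m!)^2\,\|O\|_F^2}{N(N+1)\cdots(N+t-1)}\ge(2N)^{-t}\|O\|^2 .$$
Here we used that the denominator is at most $N^t\,t!\le(2N)^t(m!)^2$.

Since $|g|^2=\mathrm{tr}\big((O\otimes O^\dagger)\psi^{\otimes t}\big)$, the design condition gives
$$\|g\|_\nu^2\le\|g\|_\mu^2+(2N)^{-t}\|O\|^2\le2\|g\|_\mu^2 .$$
Similarly, the two means differ by at most $(2N)^{-t}\|O\|\le(2N)^{-t/2}\|g\|_\mu$. ∎

### 4.2 The lower bound

**Theorem 7.** *Let $t\ge2$ be even and let $\nu$ be a $t$-design with error $(2N)^{-t}$. Every $(S,T)$-learner satisfies*
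$$\mathsf{dev}(\nu)\le\sqrt\theta+3T\,2^{3S/2}\theta^{t/4},\qquad|\mathbb E_\nu a-\bar a|\le(2N)^{-t/2}+3T\,2^{3S/2}\theta^{t/4}.$$

*Proof.* Apply Theorem 4 with $\mathcal P=\mathcal P_{t/2-1}$ and $\mathcal Q=\mathcal P_{t/2}$. Lemmas 5 and 6 allow $\varepsilon=\theta^{t/4}$ and $K=\sqrt2$. Thus
$$\|a-\Pi a\|_\nu\le3T\,2^{3S/2}\theta^{t/4}.$$

The function $2a-1$ is the expectation of a $T$-copy observable. Lemma 6 and the case $j=1$ of Lemma 5 give
$$\|\Pi a-\bar a\|_\nu\le\sqrt2\,\|a-\bar a\|_\mu\le\sqrt\theta ,$$
which proves the first bound. For the second, apply Lemma 6 to $\Pi a$, which has $\mu$-mean $\bar a$ and $L^2(\mu)$ norm at most $1$. ∎

*Proof of Result 1.* Here $\theta\le2^{-n/2}$, so
$$\mathsf{dev}(\nu)\le2^{-n/4}+3\cdot2^{n/2+tn/16-tn/8}\le4\cdot2^{-n/4}.\qquad∎$$

The second bound of Theorem 7 is meaningful even for $T>N$. For large $n$, any constant distinguishing advantage requires
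$$S+\tfrac23\log T\ \ge\ \tfrac t6\log\big(1+2^n/T\big)-O(1).$$

### 4.3 A matching upper bound

**Proposition 8.** *Let $\mathcal C$ be a set of $M$ pure states. A learner with $\lceil\log(M+1)\rceil$ qubits can*

1. *simulate any measurement on $\psi^{\otimes T}$ exactly, for $\psi\in\mathcal C$;*
2. *accept every $\psi\in\mathcal C$ with certainty, and accept a Haar random state with probability at most $M(T/N)^T$.*

*Proof.* The space $V_i=\mathrm{span}\{|\psi\rangle^{\otimes i}:\psi\in\mathcal C\}$ has dimension at most $M$, and $V_i\subseteq V_{i-1}\otimes\mathbb C^N$. At step $i$, test whether the memory and the new copy together lie in $V_i$. If they do, encode them isometrically in the memory. Otherwise, move permanently to one extra rejecting state.

For $\psi\in\mathcal C$, the final memory encodes $|\psi\rangle^{\otimes T}$ exactly. A Haar random state passes all the tests with probability $\dim V_T/d_T\le M(T/N)^T$. ∎

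By Carathéodory's theorem, there is an exact $t$-design supported on at most $d_t^2\le N^{2t}$ states. If $5t\le\sqrt N$, Proposition 8 distinguishes it from the Haar measure with $2tn+1$ qubits and $5t$ copies, with error at most $N^{-t/2}$.

## 5 Hardness of learning function classes

In this section $\mu$ is uniform on Boolean functions and $\theta=4T/N$. The state $|\psi_f\rangle$ may be either the quantum example or the phase state,
$$\frac1{\sqrt N}\sum_x|x,f(x)\rangle\qquad\text{or}\qquad\frac1{\sqrt N}\sum_x(-1)^{f(x)}|x\rangle .$$

### 5.1 Observables on random function states

**Lemma 9.** *Let $g(f)=\mathrm{tr}(O\psi_f^{\otimes m})$, where $O$ is an observable and $m\le T\le N$. Then*
$$\sum_Z\theta^{-|Z|/2}\,\widehat g(Z)^2\le4 .$$

*Proof.* Write $|x,f(x)\rangle=\big(|x,+\rangle+(-1)^{f(x)}|x,-\rangle\big)/\sqrt2$. For both kinds of state, each basis vector now has a fixed amplitude multiplied by at most one sign $(-1)^{f(x)}$. The squared amplitude carrying the sign of a given $x$ is at most $1/N$.

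As in the compressed oracle method [Zha19], group the basis vectors of $m$ copies by the set $A$ of points whose signs occur an odd number of times. This gives
$$|\psi_f\rangle^{\otimes m}=\sum_A\chi_A(f)\sqrt{p_A}\,|e_A\rangle,$$
where the $|e_A\rangle$ are orthonormal and $p$ is a probability distribution. Neither depends on $f$.

A union bound over positions gives $\Pr_{A\sim p}[W\subseteq A]\le(T/N)^{|W|}$ for every set $W$. Consequently
$$\Pr_{A\sim p}\big[|A\cap Z|\ge|Z|/2\big]\le2^{|Z|}(T/N)^{|Z|/2}=\theta^{|Z|/2}.\tag{5}$$

Put $O_{A,B}=\langle e_A|O|e_B\rangle$, taken to be zero if $p_Ap_B=0$. Then
$$\widehat g(Z)=\sum_{A\triangle B=Z}\sqrt{p_Ap_B}\,O_{A,B}.$$
In each term, one of $A$ and $B$ contains at least half of $Z$. Since $O$ is Hermitian, we may take absolute values and keep only the terms where $B$ does, at the cost of a factor $2$. Cauchy–Schwarz and (5) then give
$$\widehat g(Z)^2\le4\,\theta^{|Z|/2}\sum_Ap_A|O_{A,A\triangle Z}|^2 .$$
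Divide by $\theta^{|Z|/2}$ and sum over $Z$. Each row of $(O_{A,B})$ has Euclidean norm at most $1$, so the total is at most $4$. ∎

### 5.2 A criterion for hardness

Let $\Lambda\ge1$. Call a distribution $\nu$ on Boolean functions *$(k,\Lambda)$-regular* if $\|g\|_\nu\le\Lambda^j\|g\|_\mu$ for every $j\le k$ and every $g$ supported on level $j$.

**Theorem 10.** *Let $k\ge2$, let $\nu$ be $(k,\Lambda)$-regular, and suppose that $\beta=\Lambda\theta^{1/4}\le1/2$. Every $(S,T)$-learner satisfies*
$$\mathsf{dev}(\nu)\le2\beta+4(k+1)\Lambda T\,2^{3S/2}\beta^{k-1}.$$

*Proof.* The entries of $\psi_f$ have level at most $2$. So we can apply Theorem 4 with $\mathcal P$ and $\mathcal Q$ the functions of level at most $k-2$ and at most $k$. Lemma 9 allows $\varepsilon=2\theta^{(k-1)/4}$. The triangle inequality over levels allows $K=(k+1)\Lambda^k$. This bounds $\|a-\Pi a\|_\nu$ by the second term.

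By Lemma 9 applied to $2a-1$, the level-$j$ part of $a$ has $L^2(\mu)$ norm at most $\theta^{j/4}$ for $j\ge1$. Hence $\|\Pi a-\bar a\|_\nu\le\sum_{j\ge1}\beta^j\le2\beta$. ∎

*Proof of Result 2.* A $2k$-wise independent family is $(k,1)$-regular. We may assume that $n$ is large. We have $\beta\le2^{1/2-n/6}$, so the second term in Theorem 10 is at most
$$4(k+1)\,2^{k/2}\,2^{n/2-11kn/120}\le2^{n/2-kn/12}\le2^{-n/2}.\qquad∎$$

For an explicit family, take $2k\le N$ and let $f(x)$ be the first bit of $q(x)$, where $q$ is a random univariate polynomial of degree less than $2k$ over $\mathbb F_{2^n}$. This family is $2k$-wise independent and has at most $2^{2kn}$ members. They have degree at most $\log(2k)$ over $\mathbb F_2$, so any two differ on at least a $1/(2k)$ fraction of inputs. Thus $O(k^2n)$ examples identify $f$, and by Proposition 8 this can be done with $2kn+1$ qubits.

## 6 Hardness of learning low-degree polynomials

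Fix $D\ge3$. The *syndrome* of a set or tuple of points is the sum of their vectors $\varphi_D(x)$.

**Theorem 11.** *There are $\gamma,c_1>0$, depending only on $D$, such that the following holds for large $n$. For $1\le k\le c_1n^{D-2}$, at most $2^{(1/2-\gamma)nk}$ subsets of $\mathbb F_2^n$ of size $k$ have any given syndrome.*

We use the constants
$$\kappa=2^{1/(2D-1)},\qquad\eta=\frac{\kappa-1}{10},\qquad\delta=\frac\eta{12},\qquad\gamma=\frac\eta7 .$$
Choose $c_1$ so that $\binom{\lfloor\delta n\rfloor}{D-2}>c_1n^{D-2}$ for large $n$. Fact 2 then gives the following.

> **(∗)** For $e\ge D-2$, a space of dimension at most $c_1n^{D-2}$ contains $\varphi_e(u)$ for at most $2^{\delta n}$ points $u$.

### 6.1 The exponent one half

Split each point as $x_i=(u_i,v_i)$. The syndrome of the tuple determines
$$\sum_i\varphi_{D-1}(u_i)\otimes v_i,\tag{6}$$
since every entry of this matrix is a moment of degree at most $D$. Suppose that all the $u_i$ are known, and that the vectors $\varphi_{D-1}(u_i)$ for $i\in G$ are independent. Then (6) determines the $v_i$ with $i\in G$ from the other $v_i$.

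**Lemma 12.** *Let $m\le n$ and $k\le c_1n^{D-2}$. At most $2^{(m/2+\delta n+2)k}$ tuples in $(\mathbb F_2^m)^k$ have any given syndrome. Repeated points are allowed.*

*Proof.* Let $u_i$ have $\lceil m/2\rceil$ bits and $v_i$ have $\lfloor m/2\rfloor$ bits. Use $k$ bits to specify a set $G$ indexing a basis of the vectors $\varphi_{D-1}(u_i)$. For $i\in G$, write down $u_i$. For $i\notin G$, write down $v_i$, and specify $u_i$ among the at most $2^{\delta n}$ possibilities allowed by (∗). The remaining $v_i$ are determined by (6). ∎

### 6.2 Growth of polynomial spaces

For subspaces $X,Y$ of a commutative algebra, let $XY$ be the span of all products $xy$. The next lemma is a linear form of Plünnecke's inequality (compare [Lec14]). The proof is Petridis's argument [Pet12], which we include because our algebra has zero divisors.

**Lemma 13.** *Let $A\ne0$ and $C$ be subspaces of a finite-dimensional commutative unital algebra, with $\dim(AC)\le R\dim A$. There is a nonzero subspace $X\subseteq A$ such that $\dim(XC^j)\le R^j\dim X$ for all $j\ge0$.*

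*Proof.* Choose a nonzero $X\subseteq A$ that minimizes $R_0=\dim(XC)/\dim X$. Then $R_0\le R$. It suffices to prove that
$$\dim(XCF)\le R_0\dim(XF)\tag{7}$$
for every subspace $F$, and then to take $F=C^0,C^1,\dots$ in turn.

We use induction on $\dim F$, the case $F=0$ being trivial. Let $F'=F+\mathrm{span}(z)$, and put $X'=\{x\in X:xz\in XF\}$. Then
$$\dim(XF')-\dim(XF)=\dim X-\dim X'.$$
Multiplication by $z$ maps $X'C$ into $XCF$. Hence
$$\dim(XCF')-\dim(XCF)\le\dim(XC)-\dim(X'C)\le R_0(\dim X-\dim X'),$$
where the last step uses the minimality of $R_0$. This proves (7) for $F'$. ∎

**Lemma 14.** *Let $e\ge1$, and let $G,B$ be disjoint subsets of $U\subseteq\mathbb F_2^m$. Suppose that $\varphi_e(G)$ is a basis for the span of $\varphi_e(U)$, and that $\varphi_e(B)$ is independent. Then*
$$h_e(U)\ge2^{1/(2e+1)}\big(|B|-h_e(U)+h_{e-1}(U)\big).$$

*Proof.* Work in the algebra of $\mathbb F_2$-valued functions on $G\cup B$. Let $C_j$ be the subspace of functions of degree at most $j$, so that $C_j=(C_1)^j$.

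We first show that $C_{2e+1}$ is the whole algebra. Fix $x\in G$. By independence, some $g\in C_e$ equals the indicator of $x$ on $G$. For each $y\in B$, choose $b_y\in C_e$ equal to the indicator of $y$ on $B$. Also choose an affine function $\ell_y$ with $\ell_y(y)=1$ and $\ell_y(x)=0$. Then
$$g\cdot\Big(1-\sum_{y\in B}b_y\ell_y\Big)\in C_{2e+1}$$
is the indicator of $x$ on $G\cup B$. The same argument works for points of $B$.

On $U$, the functions of degree at most $e-1$ have codimension $h_e(U)-h_{e-1}(U)$ among those of degree at most $e$. Restriction to $B$ cannot increase this codimension. So there is a subspace $A\subseteq C_{e-1}$ on which restriction to $B$ is injective, with
$$\dim A\ge|B|-h_e(U)+h_{e-1}(U).$$
We may assume $A\ne0$. Restriction to $G$ is also injective on $A$, because $\varphi_e(G)$ spans $\varphi_e(U)$. Therefore every subspace $X\subseteq A$ has at least $2\dim X$ points in its support.

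Since $AC_1\subseteq C_e$, Lemma 13 applies with $C=C_1$ and $R=h_e(U)/\dim A$. For the resulting $X$, the space $XC_{2e+1}$ consists of all functions on the support of $X$. Thus $2\dim X\le R^{2e+1}\dim X$, which proves the lemma. ∎

### 6.3 Beating the exponent one half

*Proof of Theorem 11.* Write $x=(u,v)$, where $v$ has $m=\lfloor n/3\rfloor$ bits. An invertible linear change of coordinates preserves equality of syndromes. After a random such change, a given $k$-set has two equal $u$-parts with probability at most $k^22^{m-n}\le1/2$. So, at the cost of a factor $2$, it suffices to count tuples that have a given syndrome and distinct $u_1,\dots,u_k$.

Let $U=\{u_1,\dots,u_k\}$, and put $h=h_{D-1}(U)$ and $h'=h_{D-2}(U)$. Let $w$ be the largest size of a union of two index sets on each of which the vectors $\varphi_{D-1}(u_i)$ are independent. There are at most $8^k$ triples $(h,h',w)$. Fix one. We describe two encodings of the tuples with these parameters.

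**First encoding.** Specify which $h'$ indices give a basis of the vectors $\varphi_{D-2}(u_i)$, and write down those $u_i$. Specify the other $u_i$ using (∗). Now choose a canonical basis among the vectors $\varphi_{D-1}(u_i)$, and write down the $k-h$ values $v_i$ outside it. The rest are determined by (6). The length is at most
$$\frac n3L_1+\delta nk+O(k),\qquad L_1=k+2h'-h.$$

**Second encoding.** The syndrome of $(u_1,\dots,u_k)$ is part of the given syndrome. By Lemma 12, specifying this tuple takes $nk/3+\delta nk+O(k)$ bits.

Let $r$ be the rank function of the vectors $\varphi_{D-1}(u_i)$. By Fact 3, choose canonically a set $Y$ with $w=k-|Y|+2r(Y)$. Also choose canonically a set $J\subseteq[k]\setminus Y$ whose vectors form a basis modulo the span of those indexed by $Y$. Thus $|J|=h-r(Y)$.

Write down $v_i$ for $i\notin Y\cup J$. Reducing the first factor of (6) modulo the span indexed by $Y$ determines $v_i$ for $i\in J$. The syndrome of $(v_i)_{i\in Y}$ is now known, so we encode this last tuple by Lemma 12. Apart from $\delta nk+O(k)$ bits, the $v_i$ cost
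$$m\Big(k-|Y|-h+r(Y)+\frac{|Y|}2\Big)=m\Big(\frac{k+w}2-h\Big)$$
bits. The total length is at most
$$\frac n3L_2+2\delta nk+O(k),\qquad L_2=\frac{3k+w}2-h.$$

**One of the encodings is short.** Suppose that both $L_1$ and $L_2$ exceed $(3/2-\eta)k$. This means
$$2h'-h>(1/2-\eta)k,\qquad w>2h-2\eta k.\tag{8}$$
Since $h'\le h$ and $w\le k$, these inequalities imply
$$(1/2-\eta)k<h<(1/2+\eta)k,\qquad h-h'<\eta k.\tag{9}$$

Take two independent sets whose union has size $w$. Extend the first to a basis $G$, and remove $G$ from the second. This leaves an independent set $B$, disjoint from $G$, with $|B|\ge w-h$. The $u_i$ are distinct, so Lemma 14 applies with $e=D-1$. With (8) and (9) it gives
$$h\ge\kappa\big(w-h-(h-h')\big)>\kappa(h-3\eta k).$$
Hence $(\kappa-1)(1/2-\eta)<3\kappa\eta$, that is, $1/2-\eta<0.3\,\kappa$. This is false, because $\kappa<1.15$ and $\eta<0.015$.

Thus $\min(L_1,L_2)\le(3/2-\eta)k$. For large $n$, the number of sets is at most
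$$2^{(1/2-\eta/3+2\delta)nk+O(k)}=2^{(1/2-\eta/6)nk+O(k)}\le2^{(1/2-\gamma)nk}.\qquad∎$$

### 6.4 Proof of Result 3

Let $\nu$ be uniform on polynomials of degree at most $D$. Then $\mathbb E_\nu[\chi_Z\chi_{Z'}]$ equals $1$ if $Z$ and $Z'$ have the same syndrome, and equals $0$ otherwise.

Put $k=\lfloor c_1n^{D-2}\rfloor$. If $g$ is supported on level $j\le k$, Cauchy–Schwarz and Theorem 11 give
$$\|g\|_\nu^2=\sum_s\Big|\sum_{Z\text{ of syndrome }s}\widehat g(Z)\Big|^2\le2^{(1/2-\gamma)nj}\|g\|_\mu^2 .$$
So $\nu$ is $(k,\Lambda)$-regular with $\Lambda=2^{(1/4-\gamma/2)n}$.

If $4T\le2^{\gamma n}$, then $\beta=(4T)^{1/4}2^{-\gamma n/2}\le2^{-\gamma n/4}$. Theorem 10 yields
$$\mathsf{dev}(\nu)\le2\cdot2^{-\gamma n/4}+4(k+1)\,2^{\,n+3S/2-\gamma n(k-1)/4}.$$
Take $c=\gamma\min(1,c_1)/12$. For $S\le cn^{D-1}$, the last exponent is $-\Omega(n^{D-1})$, since $D\ge3$. Hence $\mathsf{dev}(\nu)\le2^{-cn}$ for $T\le2^{cn}$ and large $n$. ∎

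For the upper bound, there are $2^{O(n^D)}$ such polynomials, and any two differ on at least a $2^{-D}$ fraction of inputs. So $O(n^D)$ examples identify $f$, and Proposition 8 implements this with $O(n^D)$ qubits.

## 7 Further applications

### 7.1 Pseudorandom states

**Corollary 15.** *For $n\le S\le2^{n/3}$, there is a family of $n$-qubit states with $O(S)$-bit keys, preparable in time $\mathrm{poly}(S)$, that every $(S,2^{n/3})$-learner distinguishes from the Haar measure with advantage only $O(2^{-n/6})$. For large $n$, every such family needs keys of at least $S$ bits.*

*Proof.* Use the phase states of the explicit family in Section 5.2, with $k=12+\lceil20S/n\rceil$. By Result 2, they are indistinguishable from uniformly random phase states. By [BS19], $T$ copies of a random phase state are within trace distance $O(T^2/N)$ of $T$ copies of a Haar random state.

If the keys have at most $S-1$ bits, Proposition 8 breaks the family with $S$ qubits and $O(S/n)$ copies. ∎

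### 7.2 Random circuits

Consider one-dimensional brickwork circuits with independent Haar random two-qubit gates. For $t\le\mathrm{poly}(n)$, their output states form a $t$-design with error $\varepsilon$ at depth $O\big((nt+\log(1/\varepsilon))\,\mathrm{polylog}(t)\big)$ [CHH+24]. Take the least even $t\ge24S/n$ and $\varepsilon=(2N)^{-t}$. Result 1 gives the following.

**Corollary 16.** *For $n\le S\le\mathrm{poly}(n)$, there is a depth $S\,\mathrm{polylog}(n)$ at which every $(S,2^{n/2})$-learner has deviation at most $4\cdot2^{-n/4}$ on the output states of random brickwork circuits.*

### 7.3 Shadow tomography

**Corollary 17.** *For large $n$ and $32n\le\log M\le2^{n/2}$, there is a list of at most $M$ rank-one projectors for which the following holds. Suppose a learner uses at most $2^{n/2}$ copies of a pure state to decide, with success probability $2/3$, whether some projector accepts the state with certainty or all accept it with probability at most $1/2$. Then the learner has $\Omega(\log M)$ qubits of memory.*

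*Proof.* Let $t\ge16$ be the largest even integer with $N^{2t}\le M$. Take the projectors onto the states of an exact $t$-design with at most $N^{2t}$ members. Every member is a yes-instance.

A Haar random state has squared overlap greater than $1/2$ with a fixed state with probability $2^{-(N-1)}$. It is therefore a no-instance with probability $1-o(1)$. The learner has distinguishing advantage at least $1/3-o(1)$, and Result 1 gives $S>tn/24=\Omega(\log M)$. ∎
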